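# Five Rates for Classification under Stochastic Mixability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic mixability is a property of a single distribution, so it is natural to ask how fast one can learn when that distribution stays fixed and the sample grows. We answer this question for $0/1$-loss and every measurable class of at least two binary classifiers on a Polish space. The best classifier may be a limit of members of the class, and need not be the Bayes classifier. Exactly five optimal rates occur: exponential, near-exponential, $1/n$, $(\log n)/n$ and arbitrarily slow. For an infinite class, three kinds of infinite trees decide which one applies. For halfplanes, for instance, no learner avoids the logarithm. We also show that, for a class with an infinite Littlestone tree, no margin condition weaker than stochastic mixability guarantees the rate $1/n$. The upper bounds rest on a transfinite decomposition of the closure of the class.

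## 1 Introduction

A learner receives $n$ independent examples from a distribution $P^*$ and tries to predict almost as well as the best classifier $f^*$ of a model $\mathcal F$. Van Erven, Grünwald, Reid and Williamson [1] proposed *stochastic mixability* as the property that characterizes fast convergence of the excess risk. They showed that for bounded losses it is the best case of a margin condition, and that for finite models it gives the rate $O(\log|\mathcal F|/n)$. Later work reached $O((\log n)/n)$ for models of VC type [2, 3].

These results are sufficient conditions, and they restrict the size of the model in advance. They leave open what stochastic mixability yields for an arbitrary model, and when it gives the rate $1/n$.

**Learning Curves** Since stochastic mixability concerns one distribution, we study the expected excess risk as a function of $n$ with $P^*$ fixed. The learner knows $\mathcal F$ but not $P^*$, and constants may depend on $P^*$. This is the *universal learning* framework of Bousquet, Hanneke, Moran, van Handel and Yehudayoff [4]. They classified the optimal rates for noise-free data, and Hanneke and Moran [5] did so for arbitrary data. The table shows their results, trivial models aside, with ours in the middle.

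| Model | Noise-free [4] | **Stochastically mixable** | Arbitrary [5] |
|---|---|---|---|
| finite | $e^{-n}$ | $e^{-n}$ | $e^{-n}$ |
| infinite, no infinite Littlestone tree | $e^{-n}$ | $e^{-o(n)}$ | $e^{-o(n)}$ |
| infinite Littlestone tree, no infinite star tree | $1/n$ | $1/n$ | $o(n^{-1/2})$ |
| infinite star tree, no infinite VCL tree | $1/n$ | $(\log n)/n$ | $o(n^{-1/2})$ |
| infinite VCL tree | arbitrarily slow | arbitrarily slow | arbitrarily slow |

**Our Contribution** All results concern binary $0/1$-loss and measurable models on a Polish space, and allow $f^*$ to be an $L_1(P^*)$-limit of members of $\mathcal F$.

**(a)** We prove the middle column, with matching upper and lower bounds.

**(b)** We determine all pairs of a model and a margin condition, in the sense of Definition 2, for which the rate $O(1/n)$ is achievable. Unless the model is learnable near-exponentially fast in any case, the condition must be stochastic mixability and the model must have no infinite star tree.

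**(c)** We find the optimal rate under every such margin condition, up to a logarithmic factor in the fourth row. For VC classes and polynomial margin conditions we determine that factor too. Our learners do not need to know the margin condition.

The main obstacle is that stochastic mixability only constrains members of $\mathcal F$. The reduction to bounded dimension in [4] produces sets of label patterns, which need not come from any small subclass of $\mathcal F$. Structural risk minimization is not available either, because a learnable model need not be a countable union of VC classes. We therefore show that **(d)** every model without an infinite VCL tree admits a data-dependent sieve of small subclasses of its closure, which captures $f^*$ at an index with exponential tails.

**Outline** Definitions are in §2. We state (a) in §3, and (b) and (c) in §4. The sieve is built in §5 and used for the upper bounds in §6. Lower bounds follow in §7, and §8 compares with earlier work. Two empirical process lemmas and the exponential cases are proved in the appendix.

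## 2 Stochastic Mixability, Rates and Trees

Throughout, $\mathcal X$ is a Polish space and $\mathcal F$ contains at least two classifiers $\mathcal X\to\{0,1\}$. As in [4], we assume that $\mathcal F$ is *measurable*: $\mathcal F=\{H(\theta,\cdot)\mid\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $H$. The letter $c$ denotes positive absolute constants, which may change from line to line.

### 2.1 Stochastic Mixability

Let $\ell_f(x,y)=\mathbf 1\{f(x)\ne y\}$. Given $f^*$, write

$$g_f=\ell_f-\ell_{f^*},\qquad d(f,f^*)=\mathbf E[g_f],\qquad V(f,f^*)=\mathbf E[g_f^2]=P^*(f(X)\neq f^*(X)).$$

A measurable classifier $f^*$ is a *limit of the model* if $\inf_{f\in\mathcal F}V(f,f^*)=0$.

**Definition 1 (Stochastic Mixability).** $P^*$ is *stochastically mixable* if there are $\eta>0$ and a limit $f^*$ of the model such that $\mathbf E[e^{-\eta g_f}]\le1$ for all $f\in\mathcal F$.

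In [1], $f^*$ belongs to $\mathcal F$. We allow limits to match [4], where noise-free means that the infimum of the risk over $\mathcal F$ is zero. Our upper bounds hold under either convention. Our lower bounds hold under the stricter one too if $\mathcal F$ is closed in $\{0,1\}^{\mathcal X}$.

Since $g_f\in\{-1,0,1\}$, we have $\mathbf E[e^{-\eta g_f}]=1+V(\cosh\eta-1)-d\sinh\eta$. So Definition 1 asks that $\tanh(\eta/2)\,V(f,f^*)\le d(f,f^*)$, in agreement with [1, Corollary 9]. This is the strongest of a scale of conditions.

**Definition 2 (Margin Conditions).** A *margin function* is a continuous $\varphi\colon[0,1]\to[0,1]$ with $\varphi(1)=1$ such that $\varphi(v)/v$ is positive and nondecreasing on $(0,1]$. The family $\mathcal P_\varphi$ consists of all $P^*$ for which there are $c_0\in(0,1]$ and a limit $f^*$ of the model with

$$c_0\,\varphi(V(f,f^*))\le d(f,f^*)\qquad\text{for all }f\in\mathcal F.\tag{1}$$

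The choice $\varphi(v)=v$ gives the family $\mathcal P_{\rm mix}$ of stochastically mixable distributions, and $\mathcal P_{\rm mix}\subseteq\mathcal P_\varphi$ for every $\varphi$. The choice $\varphi(v)=v^\kappa$ gives Tsybakov's condition [8] in the generalized form of [1], where $f^*$ need not be the Bayes classifier.

For $u\in(0,1]$, let $v_u$ be the unique solution of $\varphi(v)^2/v=u$, and put $\varepsilon_\varphi(u)=\varphi(v_u)$. For $\varphi(v)=v^\kappa$ this is $u^{\kappa/(2\kappa-1)}$. Both $\varepsilon_\varphi(u)$ and $u/\varepsilon_\varphi(u)=\varphi(v_u)/v_u\le1$ are nondecreasing in $u$. Considering $v\le v_u$ and $v\ge v_u$ separately gives

$$\frac{u}{\varepsilon_\varphi(u)}\,v\le\varphi(v)+\varepsilon_\varphi(u)\qquad\text{for all }v\in[0,1].\tag{2}$$

### 2.2 Rates

A *learner* is a sequence of universally measurable maps $\hat f_n\colon(\mathcal X\times\{0,1\})^n\times\mathcal X\to\{0,1\}$. Its output need not lie in $\mathcal F$. Its *learning curve* is $\mathcal E_n=\mathbf E[d(\hat f_n,f^*)]$. We use $O(\cdot)$ for upper bounds whose constants may depend on $P^*$. The optimal rate over a family $\mathcal P$ is:

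- $R(n)$, if some learner has $\mathcal E_n=O(R(n))$ for all $P^*\in\mathcal P$, and every learner has $\limsup_n\mathcal E_n/R(n)>0$ for some $P^*\in\mathcal P$;
- *exponential*, if some learner has $\mathcal E_n=O(e^{-an})$ with $a=a(P^*)>0$ for all $P^*\in\mathcal P$, and every learner has $\mathcal E_n\ge e^{-cn}$ infinitely often for some $P^*\in\mathcal P$;
- *near-exponential*, if no learner has such an exponential upper bound, but for each $\psi(n)=o(n)$ some learner has $\mathcal E_n=O(e^{-\psi(n)})$ for all $P^*\in\mathcal P$;
- *arbitrarily slow*, if for each positive $R(n)\to0$ every learner has $\limsup_n\mathcal E_n/R(n)>0$ for some $P^*\in\mathcal P$.

### 2.3 Trees

A *node* is a finite set of points together with some labelings of that set. A *$k$-cube* has $k$ points and all $2^k$ labelings. A *$k$-star* has $k$ points and the $k$ labelings that differ from a fixed labeling, the *centre*, at exactly one point. A class *realizes* a node if it produces all its labelings. The VC dimension of a class is the supremum of the sizes of the cubes that it realizes. Its *star number* is defined in the same way with stars, and differs by at most one from that of [7].

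An *infinite tree* for $\mathcal F$ is a rooted tree of nodes, with one child for each labeling, such that the labels along every finite path from the root agree with some $f\in\mathcal F$. It is

- a *Littlestone tree* [4] if all nodes are $1$-cubes;
- a *star tree* [6] if the nodes at depth $k=0,1,\ldots$ are $(k+2)$-stars;
- a *VCL tree* [4] if the nodes at depth $k$ are $(k+2)$-cubes.

The size of the root does not affect existence. By discarding children and points, an infinite VCL tree gives an infinite star tree, which in turn gives an infinite Littlestone tree.

## 3 The Five Rates

**Theorem 1.** *For $0/1$-loss and any measurable model $\mathcal F$ with at least two elements, the optimal rate over $\mathcal P_{\rm mix}$ is*

1. *exponential, if $\mathcal F$ is finite;*
2. *near-exponential, if $\mathcal F$ is infinite and has no infinite Littlestone tree;*
3. *$1/n$, if $\mathcal F$ has an infinite Littlestone tree but no infinite star tree;*
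4. *$(\log n)/n$, if $\mathcal F$ has an infinite star tree but no infinite VCL tree;*
5. *arbitrarily slow, if $\mathcal F$ has an infinite VCL tree.*

In the lower bounds, $f^*$ is the Bayes classifier and the label noise is bounded away from $1/2$. So the same classification holds under Massart's bounded noise condition. Passing from that condition to stochastic mixability, which allows the model to be wrong, changes the rate for no model.

**Example 1 (Intervals).** Intervals on the line have an infinite Littlestone tree, by repeated bisection. They realize stars of every size, but have no infinite star tree. Indeed, some child of the root labels a point $1$. The intervals containing that point are nested on either side of it, so they have finite star number. The optimal rate is $1/n$.

**Example 2 (Halfplanes).** Take any nonempty open set of halfplanes and the boundary line of one of them. Place $k$ points on a very flat parabolic arc along this line. Slightly shifted tangents cut off the points one at a time, and stay in the open set. This gives a $k$-star, each labeling of which is again realized by an open set of halfplanes. Repeating the step produces an infinite star tree. Since the VC dimension is finite, the optimal rate is $(\log n)/n$, although it is $1/n$ without noise.

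**Example 3 (No fixed sieve).** Following [4], let the inputs be finite sets $x\subset\mathbb R$, and let $f_t(x)=\mathbf 1\{t\in x\}$ for $t\in\mathbb R$. One positive label leaves finitely many classifiers, so case 2 applies. Yet every infinite subclass has infinite VC dimension, so the model is not a countable union of VC classes.

## 4 When a Margin Condition Gives Fast Rates

Theorem 1 is the case $\varphi(v)=v$ of the following result.

**Theorem 2.** *Let $\mathcal F$ be as in Theorem 1, let $\varphi$ be a margin function, and consider rates over $\mathcal P_\varphi$.*

- *In cases 1, 2 and 5, the optimal rate is as in Theorem 1.*
- *In case 3, the optimal rate is $\varepsilon_\varphi(1/n)$.*
- *In case 4, some learner achieves $O(\varepsilon_\varphi((\log n)/n))$, and every learner has $\limsup_n\mathcal E_n/\varepsilon_\varphi(1/n)>0$ for some $P^*\in\mathcal P_\varphi$. The upper bound is the optimal rate if $\varphi(v)=v$, and also if $\varphi(v)=v^\kappa$ and $\mathcal F$ has finite VC dimension.*

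*The learners in the upper bounds do not depend on $\varphi$.*

The proof occupies §§5–7. The theorem gives an exact sense in which stochastic mixability characterizes fast rates.

**Corollary 3.** *In the setting of Theorem 2, some learner has $\mathcal E_n=O(1/n)$ for all $P^*\in\mathcal P_\varphi$ if and only if one of the following holds:*

1. *$\mathcal F$ has no infinite Littlestone tree;*
2. *$\mathcal F$ has no infinite star tree and $\inf_{v>0}\varphi(v)/v>0$, so that (1) is stochastic mixability.*

*Proof.* Sufficiency follows from Theorem 2. If there is an infinite star tree, Theorem 1 rules out $O(1/n)$ already on $\mathcal P_{\rm mix}\subseteq\mathcal P_\varphi$. In case 3, if $\inf_v\varphi(v)/v=0$, then $n\,\varepsilon_\varphi(1/n)=v_{1/n}/\varphi(v_{1/n})\to\infty$. □

## 5 A Random Sieve in the Closure of the Model

We pair each kind of tree with a notion of size, written $\dim$: cardinality for Littlestone trees, star number for star trees, and VC dimension for VCL trees. In each case a class of infinite dimension realizes the nodes needed at every depth.

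In each case, too, a finite union of classes of finite dimension has finite dimension. For VC dimension this follows from Sauer's lemma. Star number is even subadditive: those labelings of a star that are realized by one class form a star on their own flipped points.

Let $\overline{\mathcal F}$ be the closure of $\mathcal F$ in the compact space $\{0,1\}^{\mathcal X}$. Its members are the functions that agree with some member of $\mathcal F$ on each finite set. We do not assume that they are measurable.

**Lemma 4.** *Suppose $\mathcal F$ has no infinite tree of a given kind. Then there is a rule that maps points $U_1,U_2,\ldots$ to classes $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots\subseteq\overline{\mathcal F}$ with the following properties.*

1. *$\mathcal C_j$ depends only on $U_1,\ldots,U_j$, and is a union of at most $2j^3$ classes with $\dim\le j$.*
2. *Whether some member of $\mathcal C_j$ agrees with a finite labeled sequence $s$ is a universally measurable function of $(U_1,\ldots,U_j,s)$.*
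3. *Let the $U_i$ be independent inputs from $P^*$, and let $f^*$ be a limit of the model. Then there is a stopping time $J$ with exponentially decreasing tails such that, almost surely, some member of $\mathcal C_J$ agrees with $f^*$ on a fresh sample of any given finite size.*

*Proof.* For a class $K$ and a finite labeled sequence $s$, let $K[s]$ be the set of members of $K$ that agree with $s$. These sets form a base for the topology of $K$. Starting from $K_0=\overline{\mathcal F}$, we repeatedly remove all open parts of finite dimension:

$$K_{\alpha+1}=\{f\in K_\alpha\mid \dim K_\alpha[s]=\infty\text{ for every }s\text{ that agrees with }f\}.$$

At limit ordinals we take intersections. Every $K_\alpha$ is compact. Let $A_\alpha=\{s\mid K_\alpha[s]\ne\emptyset\}$.

*Step 1: a recursion for finite patterns.* We claim that

$$A_{\alpha+1}=\{s\mid\dim K_\alpha[s]=\infty\},\qquad A_\alpha=\bigcap_{\beta<\alpha}A_\beta\quad\text{for limit }\alpha.\tag{3}$$

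In the first identity, $\subseteq$ is immediate. Conversely, if $K_{\alpha+1}[s]$ is empty, then the compact set $K_\alpha[s]$ is covered by relatively open sets of finite dimension. Finitely many of them suffice, so its dimension is finite. The second identity holds because nested nonempty compact sets have a common point.

The set $A_0$ is a projection of a Borel set, so it is analytic. The inequality $\dim K_\alpha[s]\ge k$ says that there exist finitely many points, and suitable labelings $b$ of them, with $(s,b)\in A_\alpha$ for each $b$. This condition is analytic if $A_\alpha$ is. By (3) and induction, $A_\alpha$ is analytic for every countable $\alpha$.

*Step 2: the process ends at a countable ordinal.* Consider trees of the given kind that have finite depth and all of whose paths lie in $A_0$. Write $T'\prec T$ if $T'$ extends $T$ by one level. This relation is analytic, and it is well-founded because there is no infinite tree. A well-founded analytic relation on a Polish space has countable rank [12, Theorem 31.1].

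If all paths of $T$ lie in $A_\alpha$, then $T$ has rank at least $\alpha$. To see this by induction, let $\beta<\alpha$. All paths lie in $A_{\beta+1}$, so by (3) we can add a level such that all new paths lie in $A_\beta$. The extended tree has rank at least $\beta$.

Applying this to the empty tree shows that $K_\gamma=\emptyset$ for some countable $\gamma$.

*Step 3: the layer of $f^*$.* Let $s_m$ consist of $m$ independent inputs labeled by $f^*$. For every $f\in\mathcal F$ we have $\Pr(s_m\in A_0)\ge1-mV(f,f^*)$, so $s_m\in A_0$ almost surely.

Let $\alpha\le\gamma$ be the least ordinal such that $\Pr(s_m\in A_\alpha)<1$ for some $m\ge1$. Then $\alpha\neq0$. By (3) and countability, $\alpha$ is not a limit. Hence $\alpha=\beta+1$, and by (3) there are $m$ and $k$ with

$$\Pr(\dim K_\beta[s_m]\le k)>0,\qquad\Pr(s_M\in A_\beta)=1\quad\text{for all }M.\tag{4}$$

*Step 4: the sieve.* List the ordinals below $\gamma$ as $\beta_1,\beta_2,\ldots$, with repetitions allowed. Let $\mathcal C_j$ be the union of all classes $K_{\beta_i}[s]$ such that

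- $i\le j$;
- $s$ is any labeling of at most $\log_2j$ consecutive points among $U_1,\ldots,U_j$;
- $\dim K_{\beta_i}[s]\le j$.

There are at most $j\cdot j\cdot2j$ of them, which gives property 1. Property 2 follows from Step 1, since analytic sets are universally measurable.

For property 3, take $\beta=\beta_i$, $m$ and $k$ from (4). Cut $U_1,U_2,\ldots$ into blocks of length $m$. Call a block successful if its labeling $s$ by $f^*$ has $\dim K_\beta[s]\le k$. Let $J$ be the least $j\ge\max\{i,k,2^m\}$ such that $U_1,\ldots,U_j$ contains a successful block. Blocks succeed independently with positive probability, so $J$ has exponential tails.

For that block, $K_\beta[s]\subseteq\mathcal C_J$. By the second part of (4), any block followed by a fresh sample, all labeled by $f^*$, lies in $A_\beta$ almost surely. So some member of $K_\beta[s]$ agrees with $f^*$ on the fresh sample. □

Every pattern of $\mathcal C_j$ on a sample extends, within the same small class, to any larger sample, and there it is still a pattern of $\mathcal F$. The next lemma will let us transfer the margin condition to such extensions.

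**Lemma 5.** *Suppose $\mathcal F$ has no infinite VCL tree. Let $f^*$ be measurable, and let $P_N$ be the empirical distribution of $N$ independent examples from $P^*$. Then*

$$\sup_{f\in\mathcal F}\Big(|(P_N-P^*)g_f|+|(P_N-P^*)g_f^2|\Big)\to0\quad\text{in probability.}$$

## 6 Upper Bounds

We need a deviation inequality that has no logarithmic factor when the star number is finite.

**Lemma 6.** *Let $Q$ be a finitely supported distribution on $\mathcal X\times\{0,1\}$, and let $\hat Q$ be the empirical distribution of $n$ independent draws from it. Fix any classifier $f^*$ and write $v_f=Qg_f^2$. Let $\Gamma\ge1$, and suppose that a class $\mathcal C$ has star number at most $\sqrt\Gamma$, or has at most $e^\Gamma$ patterns on any $n$ points. Then for $\lambda\in(0,1]$ and $t\ge0$, with probability at least $1-3e^{-t}$,*

$$|(\hat Q-Q)g|\le\lambda v_f+c\left(\sqrt{\frac{(\Gamma+t)v_f}{n}}+\frac{\Gamma+t}{n}+\frac1{n\lambda}\right)$$

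*for all $f\in\mathcal C$ and both $g\in\{g_f,g_f^2\}$.*

**The Learner** Split the sample into three blocks of $n$ examples, discarding at most two examples. If $\mathcal F$ has no infinite star tree, use the sieve for star number and put $u=1/n$. Otherwise, if it has no infinite VCL tree, use the sieve for VC dimension and put $u=\ln(en)/n$.

The inputs of the first block define $\mathcal C_1,\ldots,\mathcal C_n$. The second block has empirical distribution $\hat Q$. To predict at $x$, let $W$ be the set consisting of $x$, the inputs of the second block, and $n-1$ inputs of the third block. A *candidate* is a pair $(f,j)$, where $j\le n$ and $f$ is a pattern of $\mathcal C_j$ on $W$. Define

$$T_j(v)=\sqrt{j^9uv}+j^9u,$$

$$S(f,j;f',j')=\hat Q(\ell_f-\ell_{f'})+T_j\big(\hat Q(f\ne f')\big)-T_{j'}\big(\hat Q(f\ne f')\big).$$

Select a candidate $(\hat f,\hat\jmath)$ that minimizes $\max_{(f',j')}S(f,j;f',j')$, and predict $\hat f(x)$. Ties are broken first by $j$ and then lexicographically, using a fixed Borel linear order on $\mathcal X$. If there is no candidate, predict $0$. By Lemma 4 this learner is universally measurable.

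**Proposition 7.** *For every margin function $\varphi$ and every $P^*\in\mathcal P_\varphi$, this learner has expected excess risk $O(\varepsilon_\varphi(u))$.*

*Proof.* Put $\varepsilon=\varepsilon_\varphi(u)$ and $\lambda=c_0u/\varepsilon\le1$. By (1) and (2),

$$\lambda V(f,f^*)\le d(f,f^*)+\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{5}$$

Let $\hat Q'$ be the empirical distribution of the test example and the $n-1$ examples from the third block. The selected pattern does not change when these $n$ examples are permuted. Hence the expected excess risk equals $\mathbf E[\hat Q'g_{\hat f}]$.

*Step 1: passing to a finite population.* For the analysis, extend the first block to an infinite sequence $U_1,U_2,\ldots$, so that all $\mathcal C_j$ and $J$ are defined. Let $Q$ be the empirical distribution of $N$ further independent examples. Draw the $2n$ examples behind $\hat Q$ and $\hat Q'$ independently from $Q$ instead of $P^*$. Given that no index is drawn twice, they have their original law. So the law changes by at most $2n^2/N$ in total variation. We will let $N\to\infty$ with $n$ fixed.

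Write $d_f=Qg_f$, $v_f=Qg_f^2$ and $\hat v_f=\hat Qg_f^2$. On the support of $Q$, each member of $\overline{\mathcal F}$ agrees with a member of $\mathcal F$. By (5) and Lemma 5, with probability tending to one,

$$\lambda v_f\le d_f+2\varepsilon\qquad\text{for all }f\in\overline{\mathcal F}.\tag{6}$$

By Lemma 4, almost surely some $f^\circ\in\mathcal C_J$ agrees with $f^*$ on the support of $Q$. We condition on $(U_i)$ and $Q$, and assume that (6) holds, that $f^\circ$ exists and that $J\le n$.

*Step 2: deviations.* In the star case $\mathcal C_j$ has star number at most $2j^4$. In the VC case it has at most $2j^3(n+1)^j$ patterns on $n$ points. So in both cases Lemma 6 applies with $\Gamma=cj^8nu$. Apply it with $t=j$, to both $\hat Q$ and $\hat Q'$, and with both $1/4$ and $\lambda/8$ as its parameter.

Let $j_1$ be a sufficiently large absolute constant. Let $I$ be the least $i\ge\max\{J,j_1\}$ such that these four bounds hold for every $j\ge i$. The bounds at level $j$ fail with probability at most $12e^{-j}$, so $\mathbf E[I^9]\le cJ^9$.

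Let $j\ge I$ and $f\in\mathcal C_j$. The bound with parameter $1/4$ gives $|\hat v_f-v_f|\le v_f/2+j^9u/2$, and therefore

$$T_j(v_f)\le2T_j(\hat v_f),\qquad T_j(\hat v_f)\le2T_j(v_f).\tag{7}$$

Note that $1/(n\lambda)\le u/\lambda=\varepsilon/c_0$. The bounds with parameter $\lambda/8$ then show that $\hat Qg_f$ and $\hat Q'g_f$ both differ from $d_f$ by at most

$$\frac{\lambda v_f}8+\frac{c}{\sqrt j}T_j(v_f)+\frac{c\varepsilon}{c_0}\le\frac{\lambda v_f}8+\frac14T_j(\hat v_f)+\frac{c\varepsilon}{c_0}.$$

With $M_f=\max\{d_f,\hat Q'g_f\}$, we obtain

$$\hat Qg_f\ge M_f-\frac{\lambda v_f}4-\frac12T_j(\hat v_f)-\frac{c\varepsilon}{c_0}.\tag{8}$$

*Step 3: comparison with $f^\circ$.* Extend each candidate $(f,j)$ to a member of $\mathcal C_j$, again called $f$. Then

$$S(f,j;f^\circ,J)=\hat Qg_f+T_j(\hat v_f)-T_J(\hat v_f).$$

If $j\ge2I$, then $T_J\le T_j/2$, and (8) bounds this below by $M_f-\lambda v_f/4-c\varepsilon/c_0$. If $j<2I$, we use (7) and (8) at level $2I$. This loses an additional

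$$\tfrac32T_{2I}(\hat v_f)\le3T_{2I}(v_f)\le\lambda v_f/4+cI^9u/\lambda.$$

In both cases, with $B=cI^9\varepsilon/c_0$, inequality (6) gives

$$S(f,j;f^\circ,J)\ge M_f-\lambda v_f/2-B\ge M_f/2-\varepsilon-B.\tag{9}$$

Also by (6), $M_f\ge d_f\ge-2\varepsilon$. Since $S$ is antisymmetric, it follows that $\max_{(f,j)}S(f^\circ,J;f,j)\le2\varepsilon+B$. The selected candidate does at least as well, so $S(\hat f,\hat\jmath;f^\circ,J)\le2\varepsilon+B$. Now (9) gives

$$\hat Q'g_{\hat f}\le M_{\hat f}\le6\varepsilon+4B.$$

Take expectations, bound $\hat Q'g_{\hat f}$ by $1$ on the excluded events, and let $N\to\infty$. The expected excess risk is at most $c\,\mathbf E[J^9]\,\varepsilon/c_0+\Pr(J>n)$. This is $O(\varepsilon)$, because $J$ has exponential tails and $\varepsilon\ge1/n$. □

## 7 Lower Bounds

**Proposition 8.** *Fix any learner.*

1. *If $\mathcal F$ has an infinite Littlestone tree, then for every margin function $\varphi$ some $P^*\in\mathcal P_\varphi$ has $\limsup_n\mathcal E_n/\varepsilon_\varphi(1/n)>0$.*
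2. *Suppose $\mathcal F$ has an infinite star tree and $\varphi(v)=v^\kappa$. If $\kappa=1$, or if $\kappa>1$ and $\mathcal F$ has finite VC dimension, then some $P^*\in\mathcal P_\varphi$ has $\limsup_n\mathcal E_n/\varepsilon_\varphi((\log n)/n)>0$.*

*Proof.* Both parts use a random path through the tree. At stage $0$ we take one point $x_0$ of the root and follow a fixed child. At stage $k\ge1$ we continue along a fixed route to a node of a prescribed size, give each of its points mass $p_k$, and follow a random child. Let $m_k$ be the total mass of stage $k$. The remaining mass goes to $x_0$. Points of different stages are distinct, because every point of a node takes both labels among its children.

Let $f^*$ follow the labels of the path on these points, and be $0$ elsewhere. Any finite number of stages agrees with a member of $\mathcal F$, so $f^*$ is a limit of the model. Each point gets a margin $h(x)\in(0,1]$, and $Y=f^*(x)$ with probability $(1+h(x))/2$. Then, for every classifier $f$,

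$$d(f,f^*)=\sum_xP^*(X=x)\,h(x)\,\mathbf 1\{f(x)\ne f^*(x)\}.\tag{10}$$

We take $h(x_0)=1$. At stage $k$, each margin is either $1$ or a number $h_k\le1/2$.

Below, $p_k$, $m_k$ and $h_k$ are functions of a sample size $n_k$, with $m_k\to0$ as $n_k\to\infty$. We choose $n_1<n_2<\cdots$ so large that $m_1\le1/4$ and $m_{k+1}\le p_k/(4n_k)$. Then $x_0$ has mass at least $2/3$, and the stages after $k$ have total mass at most $p_k/(3n_k)$.

A sample of size $n_k$ misses these later stages with probability at least $2/3$, and this probability does not depend on the path. Condition on that event and on the choices before stage $k$. Masses then grow by at most a factor $2$. Since $h\ln\frac{1+h}{1-h}\le3h^2$ for $h\le1/2$, flipping $f^*$ at one stage-$k$ point of margin $h_k$ changes the law of the sample by a Kullback–Leibler divergence of at most

$$6n_kp_kh_k^2.\tag{11}$$

Let $q_k$ be the probability, given the path, that $\hat f_{n_k}$ disagrees with $f^*$ at some point of stage $k$. We will show that $q_k$ has mean at least $1/6$. By the reverse Fatou lemma, some path then has $\limsup_kq_k\ge1/6$. By (10), that path has $\mathcal E_{n_k}\ge p_kh_k/7$ infinitely often.

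*Part 1.* Let $v=v_{1/n_k}$, $p_k=m_k=v/2$ and $h_k=\varphi(v)/(4v)$. The single point of stage $k$ has margin $h_k$, and the child is uniform. Then (11) equals $3/16$. By Pinsker's inequality the conditional error probability is at least $1/4$, so $\mathbf E[q_k]\ge1/6$. Moreover, $p_kh_k=\varepsilon_\varphi(1/n_k)/8$.

A classifier whose first disagreement with $f^*$ is at stage $k\ge1$ has $V\le v$ and $d\ge\varphi(v)/8$. One that disagrees at $x_0$ has $d\ge2/3$. So (1) holds with $c_0=1/8$.

*Part 2.* Put

$$N=\lfloor n_k^{1/(8\kappa-4)}\rfloor,\qquad p_k=\Big(\frac{\ln N}{12n_k}\Big)^{1/(2\kappa-1)},\qquad h_k=\tfrac12p_k^{\kappa-1}.$$

Stage $k$ uses a star with $N^2$ points, so $m_k=N^2p_k\to0$. A subset $G$ of $N$ of these points gets margin $h_k$, and the others get margin $1$. We follow the child that flips a uniformly random point of $G$.

Two such children differ at two points, so by (11) their divergence is at most $(\ln N)/4$. Labeling the stage correctly identifies the child. By Fano's inequality this fails with conditional probability at least $1/2$ once $N\ge16$. Hence $\mathbf E[q_k]\ge1/3$. Moreover, $p_kh_k=p_k^\kappa/2$ has order $((\ln n_k)/n_k)^{\kappa/(2\kappa-1)}$.

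It remains to check (1). If $\kappa=1$, all margins are at least $1/2$, and any $G$ will do.

If $\kappa>1$, let $D$ be the VC dimension and $t_0=4D+2$. Each $f\in\mathcal F$ differs from the centre of the star on some set $E$, and there are at most $(N^2+1)^D$ such sets. If $G$ is drawn uniformly and $|E|=t\ge t_0$, then more than half of $E$ lies in $G$ with probability at most $2^tN^{-t/2}\le(4/N)^{2D+1}$. For large $N$, a union bound gives a $G$ for which this happens to none of these sets. Fix such a $G$ for each node.

Within a stage, $f^*$ differs from the centre at one point of $G$. So for every $f\in\mathcal F$ and every stage, one of the following holds:

- $f$ and $f^*$ disagree on at most $t_0$ of its points;
- at least a third of the points where they disagree have margin $1$.

Split $V(f,f^*)=V_1+V_2$ accordingly, counting $x_0$ in $V_2$. By (10), $d\ge V_2/3$. If $k$ is the first stage that contributes to $V_1$, then $V_1\le2t_0p_k$ and $d\ge p_k^\kappa/2$. Together these give (1), with $c_0$ depending only on $D$ and $\kappa$. □

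The two fastest cases are treated in the appendix.

**Proposition 9.** *Over every $\mathcal P_\varphi$, the optimal rate is exponential in case 1 and near-exponential in case 2, with learners that do not depend on $\varphi$.*

*Proof of Theorems 1 and 2.* Cases 1 and 2 are Proposition 9. Cases 3 and 4 follow from Propositions 7 and 8. Splitting the sample into three blocks costs only a constant factor, since $\varepsilon_\varphi(u)/u$ is nonincreasing.

For case 5 we use the following result of [4]. If $\mathcal F$ has an infinite VCL tree, then rates are arbitrarily slow over the distributions with $\inf_{f\in\mathcal F}\mathbf E[\ell_f]=0$. For such a distribution, $Y=f^*(X)$ almost surely for a limit $f^*$ of the model. Hence $d=V$, and the distribution lies in $\mathcal P_{\rm mix}$. □

## 8 Discussion — Related Work

We return to items (a)–(d) of §1.

The closest results to (a) are the classifications in [4] and [5]. Case 5 is inherited from [4]. The upper bounds in cases 1 and 2 also follow from [5], where the near-exponential rate appears; we include proofs to keep the account self-contained. The main new content is in cases 3 and 4, where these two papers together leave the range from $1/n$ to $o(n^{-1/2})$.

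Star trees were introduced for noise-free active learning [6]. The rate $(\log n)/n$ occurs in [11] for the worst empirical risk minimizer without noise, whereas here it binds every learner. For minimax rates, where $P^*$ may change with $n$, the logarithm under bounded noise is known from Massart and Nédélec [9], and its relation to the star number from [10]. Our lower bounds place such a difficulty at infinitely many sample sizes in one distribution, by the method of Antos and Lugosi [18] and of [4].

Result (b) addresses the converse raised in [1]. A partial converse of a different kind, in terms of non-unique minimizers, is in [2]. Ours concerns the families $\mathcal P_\varphi$. A converse for a single distribution and all learners is impossible, since a learner could have $f^*$ built in.

In (c), the exponent $\kappa/(2\kappa-1)$ is classical for VC classes [9], and inequality (5) is the linearization behind [1, Theorem 8]. The selection rule borrows from estimation by pairwise tests [17] and from margin-adaptive model selection [15, 16]. Treating the test point symmetrically is a standard device; see [19].

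Result (d) adapts the Cantor–Bendixson derivative. The use of the boundedness theorem in Step 2 of Lemma 4 is taken from [4]. Lemma 5 also follows from Talagrand's description of Glivenko–Cantelli classes [13], and the covering argument in Lemma 6 is due to Hanneke and Yang [7].

Two questions remain open. For margin conditions weaker than stochastic mixability, we have settled the logarithmic factor in case 4 only for VC classes and $\varphi(v)=v^\kappa$. We also have no classification for losses other than $0/1$-loss.

## A Additional Material: Remaining Proofs

Besides symmetrization and Sauer's lemma, we use three standard facts [14]. Here the $\sigma_i$ are independent uniform signs.

- *Finite classes.* For $K$ vectors $a$ of Euclidean norm at most $b$, $\mathbf E\max_a|\sum_i\sigma_ia_i|\le b\sqrt{2\ln(2K)}$.
- *Chaining.* For a subset of $\{0,1\}^M$ of VC dimension at most $D$, where $D\ge1$, the same expectation is at most $c\sqrt{DM}$.
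- *Talagrand's inequality.* Let $Z=\max_g|(\hat Q-Q)g|$ over a finite class with $|g|\le1$ and $Qg^2\le r$. With probability at least $1-e^{-\tau}$, $Z\le2\mathbf E[Z]+c(\sqrt{r\tau/n}+\tau/n)$.

### A.1 Proof of Lemma 5

*Proof.* For a finite tuple $w$ of points, let $\mu_m(w)$ be the probability that $\mathcal F$ shatters $(w,X_1,\ldots,X_m)$. The set of shattered tuples is analytic, so this is well defined. Since $\mu_{m+m'}(w)\le\mu_m(w)\mu_{m'}(w)$, the limit $\rho(w)=\lim_m\mu_m(w)^{1/m}$ exists.

Suppose $\rho(w)>0$. Then $\limsup_m\mu_{m+1}(w)/\mu_m(w)\ge\rho(w)$, and

$$\frac{\mu_{m+1}(w)}{\mu_m(w)}=\mathbf E\left[\frac{\mu_m(w,X)}{\mu_m(w)}\right],$$

where the integrand lies in $[0,1]$. By the reverse Fatou lemma, some $x$ has $\limsup_m\mu_m(w,x)/\mu_m(w)>0$. For this $x$ we get $\rho(w,x)=\rho(w)>0$.

If $\rho(\emptyset)>0$, iterating gives an infinite sequence whose initial segments are all shattered, and hence an infinite VCL tree. So $\rho(\emptyset)=0$.

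For any $\delta>0$, the probability that some $\lceil\delta N\rceil$ of the $N$ inputs are shattered is therefore at most $2^N\mu_{\lceil\delta N\rceil}(\emptyset)\to0$. By Sauer's lemma, the expected logarithm of the number of patterns of $\mathcal F$ on the sample is $o(N)$. Symmetrization and the bound for finite classes show that the supremum in the lemma has expectation tending to zero. The suprema involved are universally measurable because $\mathcal F$ is measurable. □

### A.2 Proof of Lemma 6

*Proof.* We restrict all functions to the finite support of $Q$. For $r>0$, let $Z(r)$ be the largest value of $|(\hat Q-Q)g|$ over $g\in\{g_f,g_f^2\}$ with $f\in\mathcal C$ and $v_f\le r$. Let

$$L=\mathbf E\max_{f:\,v_f\le r}\Big|\sum_{i=1}^n\sigma_ig_f^2(X_i,Y_i)\Big|.$$

Empty maxima are zero. At each example, $g_f=\pm g_f^2$ with a sign that does not depend on $f$. So symmetrization gives $\mathbf E[Z(r)]\le4L/n$.

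Suppose first that the star number is at most $\sqrt\Gamma$. Let $E$ be the union of the sets $\{f\ne f^*\}$ with $v_f\le r$, and take a minimal subfamily that covers $E$. Each of its sets contains a point that lies in none of the others. These points form a star with centre $f^*$, so the subfamily has at most $\sqrt\Gamma$ members, and $Q(X\in E)\le r\sqrt\Gamma$. Only sample points in $E$ contribute to $L$, and the VC dimension is at most the star number. Chaining and Jensen's inequality give $L\le c\sqrt{\Gamma nr}$.

Suppose instead that there are at most $e^\Gamma$ patterns. By symmetrization, $\mathbf E\max_{f:\,v_f\le r}\sum_ig_f^2(X_i,Y_i)\le nr+2L$. The bound for finite classes gives $L^2\le2(\Gamma+1)(nr+2L)$, and so $L\le c(\sqrt{\Gamma nr}+\Gamma)$.

In both cases Talagrand's inequality shows that, with probability at least $1-e^{-\tau}$,

$$Z(r)\le c\left(\sqrt{(\Gamma+\tau)r/n}+(\Gamma+\tau)/n\right).$$

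Let $l_0=\lceil\log_2\lambda^{-2}\rceil$. For $l=0,1,\ldots$, apply this with $r_l=2^l/n$ and $\tau=t+|l-l_0|$. The failure probabilities sum to at most $3e^{-t}$.

Write $a=2^{l-l_0}$. Since $\lambda^{-2}\le2^{l_0}\le2\lambda^{-2}$, the terms that come from $|l-l_0|$ are at most

$$\frac cn\Big(\sqrt{2^l|l-l_0|}+|l-l_0|\Big)\le\frac{c(1+a^{3/4})}{n\lambda}\le\frac{a/2+c}{n\lambda}\le\frac{\lambda r_l}2+\frac c{n\lambda}.$$

For each $f$, use the least $l$ with $v_f\le r_l$. Then $r_l\le2v_f+1/n$, and the claim follows. □

### A.3 Proof of Proposition 9

*Proof. Finite models.* By Hoeffding's inequality, empirical risk minimization selects a suboptimal classifier with exponentially small probability.

For the lower bound, put all mass on a point where $\mathcal F$ takes both labels, and let $Y=1$ with probability $1/4$ or $3/4$. Both distributions lie in $\mathcal P_{\rm mix}$, and each label sequence has probability at least $4^{-n}$ under both. So the two expected excess risks sum to at least $4^{-n}/2$.

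*Infinite models have no exponential rate.* Choose $x_1,x_2,\ldots$ and $y_1,y_2,\ldots$ recursively. The point $x_k$ takes both labels in the infinite class that agrees with the earlier pairs, and $y_k$ is a label that keeps this class infinite. Let $f_k\in\mathcal F$ agree with the first $k-1$ pairs and satisfy $f_k(x_k)\ne y_k$.

Give $x_i$ mass $2^{-i}$. Let $P_0$ use the labels $y_i$, and let $P_k$ use the labels $f_k(x_i)$, each flipped with probability $1/4$. All these distributions lie in $\mathcal P_{\rm mix}$, and $\mathrm{KL}(P_k\|P_0)\le2^{1-k}$.

If $\mathcal E_n\to0$ under $P_k$, then the event $E_n=\{\hat f_n(x_k)\ne y_k\}$ eventually has $P_k$-probability at least $1/2$. Data processing gives

$$P_k^n(E_n)\ln\frac1{P_0^n(E_n)}\le n2^{1-k}+\ln2.$$

So under $P_0$ we have $\mathcal E_n\ge2^{-k-3}\exp(-2^{2-k}n)$ for all large $n$. As $k$ is arbitrary, the rate under $P_0$ is not exponential.

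*The near-exponential upper bound.* Use the sieve for cardinality, so that $|\mathcal C_j|\le2j^4$. Each $f\in\mathcal C_j$ lies in a finite class $K_\beta[s]$, and so is the only member of $K_\beta[s']$ for some finite $s'$. Thus $f(x)=y$ if and only if $(s',(x,y))\in A_\beta$, and $f$ is universally measurable.

On every sample, $f$ agrees with a member of $\mathcal F$. By Lemma 5, the law of large numbers and continuity of $\varphi$, it therefore satisfies (1). So either $f=f^*$ almost everywhere or $d(f,f^*)>0$. Since $\mathcal C_J$ is finite, property 3 of Lemma 4 implies that it contains a function equal to $f^*$ almost everywhere.

Let $\delta>0$ be the least positive excess risk in $\mathcal C_J$, or $1$ if there is none. This is a random variable. Indeed, the finite set of excess risks is the almost sure limit of the set of empirical excess risks on a growing fresh sample, and property 2 of Lemma 4 applies to the latter.

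Split the sample into two halves of size $n$, and let $m=m_n\to\infty$ slowly. Cut the first half into $\lfloor n/m\rfloor$ batches of size $m$, each of which gives a sieve $\mathcal C_1,\ldots,\mathcal C_m$. Let $\hat Q$ be the empirical distribution of the second half.

At a test point $x$, each batch votes for the least value $f(x)$ among the minimizers of $\hat Q\ell_f+j/m$ over $j\le m$ and $f\in\mathcal C_j$. It votes $0$ if its sieve is empty. The learner takes the majority vote, and is universally measurable by Lemma 4.

Call a batch *good* if $J\le\sqrt m$ and $\delta>2/\sqrt m$. This has probability tending to one. For large $n$, more than half of the batches are good, except with probability $e^{-cn/m}$. By Hoeffding's inequality, except with probability $4nm^3e^{-n/(2m^2)}$, every function in every sieve satisfies $|\hat Qg_f-d(f,f^*)|<1/m$.

Suppose both events hold, and consider the criterion $\hat Qg_f+j/m$ in a good batch.

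- The copy of $f^*$ in $\mathcal C_J$ has value $J/m$ almost surely.
- Any pair with $j>J$ has value greater than $-1/m+(J+1)/m=J/m$.
- Any pair with $j\le J$ and positive excess risk has value greater than $2/\sqrt m-1/m\ge J/m$.

So all of the finitely many minimizers equal $f^*$ almost everywhere. The same then holds for the majority vote, whose excess risk is zero. Given $\psi(n)=o(n)$, let $m_n$ grow so slowly that $n/m_n^2$ is of larger order than $|\psi(2n)|+|\psi(2n+1)|+\ln n$. The two exceptional probabilities then give the required bound. □
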